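# Gradient Descent on Stacked Multi-Branch ReLU Networks: Branch-Independent Stability, and Global Convergence for Log-Norm Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

STAM aggregation sums $C$ parallel branches and multiplies the result by $1/\sqrt C$. One such block is known to be stable at initialization. We analyze the training of any fixed number of blocks in series. The branches are bias-free ReLU networks with Kaiming initialization, the inputs are pairwise non-parallel, and the trunk between blocks has fixed width, possibly one. The algorithm is plain full-batch gradient descent.

We prove three results that hold with high probability for all large $C$, at a learning rate independent of $C$. First, for every nonnegative $C^2$ loss and every finite horizon, forward and backward signals stay bounded, and the energy inequality of gradient flow holds up to a small error. Second, for such losses, a number of steps independent of $C$ suffices to make every sample's loss nearly stationary under rescaling of its output. Third, for a class of losses that depend on the logarithm of the output norm, including log-scale least squares, the training loss converges to zero exponentially fast. The third statement is false for the ordinary square loss. Our constants are independent of $C$, but we give no polynomial bounds on them.

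## 1 Introduction

ResNeXt and Transformer models pass a trunk vector through a sequence of blocks, each made of parallel branches. *On the Stability of Multi-Branch Network* (Anonymous, n.d.) proposes the weight $1/\sqrt C$ for combining $C$ branches and calls it STAM aggregation. That paper bounds the forward and backward pass of one ReLU block at initialization. It then argues that a single learning rate should train networks with any number of branches. The evidence is experimental, together with a Hessian computation for branches consisting of one linear layer.

Two obstacles separate this claim from a theorem about stacked ReLU blocks.

The first is that adding branches does not widen the trunk. The input of every block after the first can move by order one during training, so the network cannot be replaced by its linearization. Hidden vectors of different samples may also collide, which makes the kernels of later blocks singular.

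The second is that the gradient is discontinuous. A moving trunk vector crosses order $C$ ReLU kinks, each of weight $1/\sqrt C$. Their random signs cancel at initialization, but training correlates the position of a kink with its sign. Bounding the kinks one at a time forces the learning rate to shrink with $C$.

We overcome both obstacles and prove the following.

- One learning rate keeps training stable over any fixed horizon for all large $C$, at any fixed depth and widths (Theorem 1).
- For standard losses, gradient descent reaches per-sample radial stationarity. With scalar square loss, every output is then close to its label or close to zero (Theorem 2).
- For log-norm losses, gradient descent converges to a global minimum at a rate independent of $C$ (Theorem 3).
- For the square loss, the network can stall with probability bounded away from zero, however large $C$ is (Proposition 1).

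### 1.1 Related Work

When all hidden layers are wide, global convergence follows from near-constancy of the tangent kernel (Allen-Zhu et al., 2019; Du et al., 2019). A single block with many branches also has a kernel limit (Littwin et al., 2020). A narrow intermediate layer destroys this linearity (Liu et al., 2020).

The closest work is Littwin et al. (2021). They derive limiting gradient-flow equations for one bottleneck followed by a network with a twice differentiable activation, and do not prove convergence of the loss. Wang et al. (2023) train a network with one bottleneck layer by layer. Nguyen & Mondelli (2020) prove convergence with one wide layer followed by narrower ones, assuming a pyramidal shape, a smooth activation with derivative bounded below, and conditions on the initialization. For general architectures, Mu & Klabjan (2026) obtain stationarity under generalized smoothness. Wang (2026) shows that stationary points outside a null set are global minima, which does not imply that gradient descent reaches one.

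Our treatment of ReLU is a discrete version, uniform in $C$, of the almost-everywhere chain rule of Davis et al. (2020) and Bolte & Pauwels (2021). Their convergence results concern a fixed network and vanishing step sizes. Representing a network by a signed measure of bounded variation follows Bach (2017). Euler's identity is a standard tool for homogeneous networks (Lyu & Li, 2020), and our path-length argument is of Łojasiewicz type.

## 2 Model Description and Notations

A branch of depth $b\ge2$ and width $m\ge1$ is
$$\mathcal B(\vartheta,z)=W_b\,\phi(W_{b-1}\cdots\phi(W_1z)),\qquad \vartheta=(W_1,\dots,W_b),\quad \phi=\max\{0,\cdot\}.$$
The entries of $W_1,\dots,W_{b-1}$ are initialized as $N(0,2/m)$, and those of $W_b$ as $N(0,1/d)$, where $d$ is the output dimension. All entries are independent. We call this law $\gamma$.

Put $\alpha=1/\sqrt C$. The network has $L$ blocks:
$$h^0=x,\qquad h^l=P_lh^{l-1}+\mathcal N_l(\theta^l,h^{l-1})\in\mathbb R^{d_l},\qquad \mathcal N_l(\theta^l,z)=\alpha\sum_{k=1}^C\mathcal B(\vartheta_k^l,z).$$
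The matrices $P_l$ are fixed and arbitrary. Taking $P_l=0$ gives a plain stack, and $P_l=I$ gives a residual block. The output is $f=h^L$.

The inputs $x_1,\dots,x_n$ are unit vectors with $x_i\ne\pm x_j$ for $i\ne j$. All branch weights are trained by
$$\theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad \mathcal L=\frac1n\sum_i\ell_i(f_i).$$
Derivatives are computed by backpropagation with gates $\phi'(y)=\mathbf 1\{y>0\}$. The backward signal at $h_i^l$ is denoted $g_i^l$. We consider two classes of losses.

- A **smooth loss** is a $C^2$ function $\ell_i:\mathbb R^{d_L}\to[0,\infty)$.
- A **log-norm loss** is $\ell_i(f)=\psi_i(\log\|f\|)$, where $\psi_i$ is $C^2$, $\psi_i''>0$, and $\psi_i$ attains the minimum value $0$.

The second class contains $\frac12(\log\|f\|-y_i)^2$ for arbitrary real labels. It also contains the Poisson and Gamma deviances with predicted mean $\|f\|$ and positive labels.

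Norms are Euclidean for vectors and parameters, and spectral for linear maps. Constants may depend on the data, the losses and every part of the architecture except $C$.

## 3 Stability of Stacked Multi-Branch Networks

### 3.1 Forward and backward process during training

**Theorem 1.** *Let the losses be smooth. For all $\delta,T>0$ there is $K$, and for every $\varepsilon>0$ there are $\eta_0>0$ and $C_0$, such that the following holds with probability at least $1-\delta$ when $C\ge C_0$. For every $\eta\in[C^{-1/6},\eta_0]$, all $i,l$, and all $0\le s<t\le T/\eta$,*
$$\|\theta_t-\theta_0\|,\ \|h_i^l(t)\|,\ \|g_i^l(t)\|\le K,$$
$$\mathcal L(\theta_t)+\frac{\|\theta_t-\theta_s\|^2}{\eta(t-s)}\le\mathcal L(\theta_s)+\varepsilon.\tag{1}$$

*Proof.* The inequality bounds the parameters, which bound the forward pass. The backward pass is then bounded block by block, starting from the output. Appendix C.1 closes this induction. □

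Every fixed $\eta\le\eta_0$ lies in the stated interval once $C$ is large.

### 3.2 Understanding why one learning rate suffices

A step of gradient descent applies the same discontinuous map to all branches of a block. This map changes the Gaussian law by $O(\alpha\eta)$ in total variation. The block multiplies expectations by $\alpha C$, and STAM makes $\alpha^2C=1$.

The trained Jacobian is therefore the sum of three terms: the asymptotically continuous initial Jacobian, a small sampling error, and the Jacobian of a signed mixture of branches whose total mass is bounded independently of $C$. Only the last term can have large jumps.

Its kinks are controlled by grouping steps into windows. A pigeonhole argument gives a window length at which most preactivations either keep their sign or begin and end very close to zero. In both cases the chain rule holds across the window up to a small error, however often the gate switches inside it.

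## 4 Convergence of Gradient Descent

Define the radial residual of sample $i$ by
$$r_i=\langle\nabla\ell_i(f_i),f_i\rangle.$$
Positive homogeneity gives
$$\langle g_i^1,h_i^1\rangle=\langle g_i^2,h_i^2\rangle=\dots=\langle g_i^L,h_i^L\rangle=r_i/n.\tag{2}$$
This component of the backward signal reaches the first block even if the trunk is narrow or hidden vectors collide.

**Theorem 2.** *Let the losses be smooth. For all $\delta,\varepsilon>0$ there are $T,\eta_0>0$ and $C_0$ such that the following holds with probability at least $1-\delta$ when $C\ge C_0$. For every $\eta\in[C^{-1/6},\eta_0]$, some $t\le T/\eta$ satisfies $\max_i|r_i(t)|\le\varepsilon$.*

*Proof.* Otherwise (2) forces more dissipation than the initial loss allows. See Appendix C.2. □

For scalar square loss, the conclusion is $|f_i|\,|f_i-y_i|\le\varepsilon$ for all $i$. For logistic loss, it implies that all margins are at least $-2\varepsilon$. A log-norm loss is infinite at zero output, which removes the unwanted alternative.

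**Theorem 3.** *Let the losses be log-norm losses. For every $\delta>0$ there are $\lambda,\eta_0>0$ and $C_0$ such that the following holds with probability at least $1-\delta$ when $C\ge C_0$. For every $\eta\in[C^{-1/6},\eta_0]$,*
$$\mathcal L(\theta_t)\le4e^{-\lambda\eta t}\mathcal L(\theta_0)\qquad\text{for all }t\ge0,$$
*and $\theta_t$ converges to a global minimizer.*

*Proof.* The error in the windowed chain rule is proportional to the current loss, so the argument can be repeated indefinitely. See Appendix C.3. □

Theorem 3 uses no injected noise, weight decay, layerwise schedule or large output multiplier. Some restriction on the loss is necessary.

**Proposition 1.** *Let $L\ge2$, $d_L=1$ and $\ell_i(f)=\frac12(f-y_i)^2$ with all $y_i>0$. There is $c>0$ such that, for every $\eta\le c$,*
$$\liminf_{C\to\infty}\ \mathbb P\big(f_i(t)\le0\text{ for all }i\text{ and all }t\le c/\eta^2\big)\ge c.$$

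*Proof.* With positive probability the later blocks are negative in every direction. The first block then holds the trunk near the origin, where the later blocks receive almost no gradient. See Appendix C.4. □

On this event the loss stays at least $\frac1{2n}\sum_iy_i^2$ until $\eta t=c/\eta$. No bound of the form in Theorem 3 can therefore hold for the square loss.

## 5 Conclusion

For bias-free ReLU stacks, STAM aggregation permits a learning rate independent of the number of branches. Stability alone does not guarantee fitting, but a log-norm loss does, at every fixed depth and trunk width.

Theorem 3 fits one scalar per sample, and it does not cover ordinary cross-entropy. The learning rate supplied by the proof is very small. Polynomial constants, biases and attention layers are not treated here.

## References

Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

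Anonymous. On the stability of multi-branch network. Manuscript, n.d.

F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

J. Bolte, E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. Math. Program., 2021.

V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. Ann. Statist., 2014.

D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. Found. Comput. Math., 2020.

S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.

P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn., 1995.

E. Littwin et al. Collegial ensembles. arXiv:2006.07678, 2020.

E. Littwin et al. Implicit acceleration and feature learning in infinitely wide neural networks with bottlenecks. arXiv:2107.00364, 2021.

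C. Liu, L. Zhu, M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. NeurIPS, 2020.

K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.

S. Mu, D. Klabjan. Convergence guarantees of gradient descent for neural networks via generalized Lipschitz smoothness. arXiv:2608.11479, 2026.

Q. Nguyen, M. Mondelli. Global convergence of deep networks with one wide layer followed by pyramidal topology. arXiv:2002.07867, 2020.

A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

Y. Wang. Convergence of gradient descent for general neural network architectures beyond the NTK regime. arXiv:2606.23364, 2026.

Z. Wang, E. Nichani, J. Lee. Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774, 2023.

R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. Pacific J. Math., 1993.

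## A Estimates for One Block

The letter $A$ denotes constants that depend only on the architecture and data. The phrase "$C$ large" may depend on all other fixed quantities. We drop the block index and write
$$J(\theta,z)=\alpha\sum_kD_z\mathcal B(\vartheta_k,z),\qquad G(\theta,z)=\alpha\big(D_\vartheta\mathcal B(\vartheta_k,z)\big)_{k\le C},$$
$$\omega(\vartheta)=(1+\|\vartheta\|)^b,\qquad \omega_k=\omega(\vartheta_k(0)).$$

### A.1 Tools

We use three elementary facts.

**(F1)** We have $\mathcal B=(D_z\mathcal B)z$. Along any Lipschitz path in $(\vartheta,z)$, backpropagation gives the derivative of $\mathcal B$ almost everywhere. Indeed, a Lipschitz preactivation has derivative zero almost everywhere on its zero set.

**(F2)** We have $\|D_z\mathcal B\|\le\omega$ and $\|D_\vartheta\mathcal B\|\le\sqrt b\,\omega\|z\|$. With gates frozen, both are polynomials. Their $\vartheta$-derivatives are bounded by $A\omega$ and $A\omega\|z\|$, respectively. The first is independent of $z$, and the second is linear in $z$.

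**(F3)** If $z\ne0$ and $\|z'-z\|\le\nu\|z\|$, the gates at $(\vartheta,z')$ equal those at $(\tilde\vartheta,z)$ for some $\tilde\vartheta$ with $\|\tilde\vartheta-\vartheta\|\le\nu\|\vartheta\|$. To see this, replace $W_1$ by $W_1(I+(z'-z)z^\top/\|z\|^2)$.

We also use four published results.

**(T1)** Within a unit ball, the points at distance at most $\nu$ from the zero set of a nonzero polynomial have volume $O(\nu)$. The constant depends only on the degree and dimension (Wongkew, 1993).

**(T2)** A class of sets with $k$ real parameters, whose membership is decided by $N$ arithmetic operations and comparisons, has VC dimension $O(kN)$ (Goldberg & Jerrum, 1995). In particular, a fixed semialgebraic family has finite VC dimension.

**(T3)** A VC-subgraph class with square-integrable envelope is Donsker. It satisfies the uniform law of large numbers, and its empirical process is asymptotically bounded and $L^2$-equicontinuous in probability (van der Vaart & Wellner, 1996, Theorems 2.5.2 and 2.6.7).

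**(T4)** Suppose a class has VC-subgraph dimension $V\ge1$, and its members satisfy $|F|\le M$ and $\mathbb EF^2\le s^2\le M^2$. With $\Lambda=\log(AM/s)$,
$$\mathbb E\sup_F\Big|\alpha\sum_{k\le C}\big(F(\vartheta_k)-\mathbb EF\big)\Big|\le A\big(s\sqrt{V\Lambda}+\alpha MV\Lambda\big)$$
for independent identically distributed $\vartheta_k$ (Chernozhukov et al., 2014, Corollary 5.1).

All classes below are semialgebraic, so their suprema are measurable.

Let $U(z,\nu)$ be the set of $\vartheta$ such that the gates at input $z$ are not constant on the closed ball of radius $\nu\omega(\vartheta)$ around $\vartheta$.

**Lemma 1.** *For all $z$ and $\nu>0$, $\int_{U(z,\nu)}\omega^6\,d\gamma\le A\nu$.*

*Proof.* For each choice of earlier gates, a preactivation is a polynomial in $\vartheta$. Let $Z$ be the zero set of the product of all such polynomials that are not identically zero. This product has degree at most $A$.

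By induction over layers, the gates are constant on every connected set avoiding $Z$. Thus $U(z,\nu)\subset\{\operatorname{dist}(\vartheta,Z)\le\nu\omega(\vartheta)\}$. Cover parameter space by unit balls centered on a lattice, apply (T1) in each, and sum against the Gaussian density. □

### A.2 The measure created by one step

A *history* is a sequence $(z_{s,j},p_{s,j})_{s\ge0,\,j\le n}$. It defines maps and masses
$$\Phi_s(\vartheta)=\vartheta-\alpha\sum_jD_\vartheta\mathcal B(\vartheta,z_{s,j})^\top p_{s,j},\qquad \mu_s=\sum_j\|z_{s,j}\|\|p_{s,j}\|.$$
Gradient descent applies $\Phi_s$ to every branch of block $l$, with $z_{s,j}=h_j^{l-1}(s)$ and $p_{s,j}=\eta g_j^l(s)$.

Put $\Phi_{s:t}=\Phi_{t-1}\circ\dots\circ\Phi_s$ and $A_1=2^b\sqrt b$. Suppose the total mass is at most $S$, $\|\vartheta\|\le2\log C$, and $C$ is large. Induction using (F2) gives
$$\|\Phi_{s:t}\vartheta-\vartheta\|\le A_1\alpha\,\omega(\vartheta)\sum_{s\le u<t}\mu_u\le1.\tag{3}$$
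In particular, $\omega$ changes by at most a factor $2^b$ along the trajectory.

Let $\bar\gamma$ be the unnormalized restriction of $\gamma$ to $\{\|\vartheta\|\le\log C\}$. Define the signed measure
$$\pi_s=\alpha^{-1}\big((\Phi_s)_\#\bar\gamma-\bar\gamma\big).$$

**Lemma 2.** *If $\mu_s\le S$ and $C$ is large, then $\int\omega^3\,d|\pi_s|\le A\mu_s$.*

*Proof.* Put $\nu=A_1\alpha\mu_s$ and
$$E(\nu)=\bigcup_jU(z_{s,j},\nu)\ \cup\ \big\{\,|\|\vartheta\|-\log C|\le\nu\omega(\vartheta)\big\}.$$
A sphere is algebraic, so the proof of Lemma 1 gives $\int_{E(\nu)}\omega^3d\gamma\le A\nu$. By (3), a point of the support of $\bar\gamma$ that is mapped into $E(\nu)$ belongs to $E(A\nu)$. Hence both $\bar\gamma$ and $(\Phi_s)_\#\bar\gamma$ give $E(\nu)$ an $\omega^3$-weighted mass at most $A\nu$.

Take $\vartheta'\notin E(\nu)$. Any preimage in the support of $\bar\gamma$ lies in the ball $D$ of radius $\nu\omega(\vartheta')$ around $\vartheta'$. If $\|\vartheta'\|>\log C$, there is no such preimage and both densities vanish.

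Otherwise $D$ lies in the support and all gates are constant on $D$. By (F2), the map $\vartheta\mapsto\vartheta'+\vartheta-\Phi_s(\vartheta)$ is a contraction of $D$ into itself. There is thus exactly one preimage. At that preimage, $\det D\Phi_s=1+O(\nu\omega)$, and the Gaussian density is $\gamma(\vartheta')(1+O(\nu\omega^2))$. Here $\nu\omega^2=o(1)$ uniformly.

The two densities therefore differ by at most $A\nu\omega^2\gamma$ outside $E(\nu)$. Integrate against $\omega^3$ and divide by $\alpha$. □

### A.3 Concentration

Define the convex set
$$\mathcal D(S)=\{\theta:\|\vartheta_k-\vartheta_k(0)\|\le A_1S\alpha\omega_k\text{ for all }k\}.$$

**Lemma 3.** *For every $\delta>0$ there is $K_0$ with the following property. For all $S,\zeta>0$ there is $\nu\in(0,1/2)$ such that, for $C$ large, (a)–(d) hold with probability at least $1-\delta$. Parts (b)–(d) alone hold with probability tending to one.*

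*(a) We have $\sup_z\|J(\theta_0,z)\|\le K_0$. If $\|z'-z\|\le\nu\|z\|$, then $\|J(\theta_0,z')-J(\theta_0,z)\|\le\zeta$.*

*(b) We have $\max_k\|\vartheta_k(0)\|\le\log C$ and $C^{-1}\sum_k\omega_k^4\le A$. For $\theta,\theta'\in\mathcal D(S)$ and $\|z'-z\|\le\nu\|z\|$,*
$$\|G(\theta,z)\|\le A\|z\|,\qquad\|G(\theta',z')-G(\theta,z)\|\le\zeta\|z\|.$$

*(c) For every $z$,*
$$\alpha\sum_k\omega_k^3\,\mathbf 1\{\vartheta_k(0)\in U(z,(A_1S+1)\alpha)\}\le A(1+S).$$

*(d) For every history of length $t\le C^{1/5}$ and total mass at most $S$, the resulting parameters satisfy, for every $z$,*
$$\Big\|J(\theta_t,z)-J(\theta_0,z)-\sum_{u<t}\int D_z\mathcal B(\Phi_{u+1:t}\vartheta,z)\,\pi_u(d\vartheta)\Big\|\le\zeta.$$

*Proof.* (a) The entries of $D_z\mathcal B(\cdot,z)$ form a fixed semialgebraic family with envelope $\omega$. They are centered, because $W_b$ is centered and independent of the gates. By (F3) and Lemma 1, a relative change $\nu$ in $z$ changes them by at most $A\sqrt\nu$ in $L^2$. Apply (T2) and (T3).

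(b) Gaussian tails and the law of large numbers give the first two claims, and (F2) then bounds $G$. For the last claim, take $\|z\|=1$ and $A_1S\alpha\le\nu$. By (F3), the gates of branch $k$ agree at the two arguments unless $\vartheta_k(0)\in U(z,2\nu)$. The squared difference is therefore at most
$$\frac AC\sum_k\Big(\omega_k^2\,\mathbf 1\{\vartheta_k(0)\in U(z,2\nu)\}+\omega_k^4\nu^2\Big).$$
The sets $U(z,\nu)$ form a fixed semialgebraic family by Tarski–Seidenberg. Lemma 1 and (T3) bound the display by $A\nu+o(1)$, uniformly in $z$. Choose $\nu$ small.

(c) By Lemma 1, the expectation is at most $A(1+S)\alpha^2C=A(1+S)$. Truncate the summands to $\|\vartheta\|\le\log C$. They then have a polylogarithmic envelope and second moment $O(\alpha)$. By (T4), the uniform deviation tends to zero.

(d) Consider the entries of
$$F(\vartheta)=\big(D_z\mathcal B(\Phi_{0:t}\vartheta,z)-D_z\mathcal B(\vartheta,z)\big)\mathbf 1\{\|\vartheta\|\le\log C\},$$
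indexed by $z$ and the history. Shorter histories are padded with zeros. There are $O(C^{1/5})$ parameters and operations, so (T2) gives $V=O(C^{2/5})$.

By (3) and (F2),
$$\|F\|\le A\omega\,\mathbf 1_{U(z,A_1S\alpha)}+AS\alpha\omega^2.$$
Thus $\mathbb E\|F\|^2=O(\alpha)$, and the envelope is polylogarithmic. By (T4), the expected uniform deviation is at most $C^{-1/20}$ times a power of $\log C$.

Finally, the mean of $\alpha\sum_kF(\vartheta_k(0))$ is $\alpha^{-1}\int F\,d\gamma$. It equals the sum in (d), because for any function $H$,
$$\int H\circ\Phi_{u:t}\,d\bar\gamma-\int H\circ\Phi_{u+1:t}\,d\bar\gamma=\alpha\int H\circ\Phi_{u+1:t}\,d\pi_u,$$
and these differences telescope. □

Part (d) is uniform over histories, so it applies to the one generated by gradient descent. Splitting the branches according to the indicator in (c), and using (F2), also gives
$$\|J(\theta,z)\|\le K_0+A(1+S)\qquad(\theta\in\mathcal D(S)).\tag{4}$$
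By (F1), (a) and (b),
$$\|\mathcal N(\theta,z)\|\le(K_0+A\|\theta-\theta_0\|)\|z\|\qquad(\theta\in\mathcal D(S)).\tag{5}$$
The right side of (5) does not depend on $S$.

## B A Descent Lemma Uniform in the Number of Branches

### B.1 The good event and a priori bounds

In the first block, suppose $\sum_i\langle v_i,\mathcal B(\vartheta,x_i)\rangle=0$ for all $\vartheta$. Keeping one path through the branch gives $\sum_i\langle v_i,a\rangle\phi(\langle w,x_i\rangle)=0$ for all $a,w$. The kink hyperplanes are distinct, so every $v_i$ is zero.

It follows that
$$\Theta=\big(\mathbb E\,D_\vartheta\mathcal B(\vartheta,x_i)D_\vartheta\mathcal B(\vartheta,x_j)^\top\big)_{i,j}$$
is positive definite. Indeed, a null vector $v$ would make the locally Lipschitz function above have zero gradient almost everywhere. That function would be constant, and it vanishes at $\vartheta=0$.

Let $G_0$ stack the matrices $G(\theta_0^1,x_i)$, and put $\kappa=\lambda_{\min}(\Theta)/2$. The law of large numbers gives $G_0G_0^\top\to\Theta$ in probability.

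The *good event* consists of Lemma 3 for every block, with masses $S_l$ and accuracy $\zeta$, together with
$$G_0G_0^\top\succeq\kappa I,\qquad\mathcal L(\theta_0)\le K_0.$$
After enlarging $K_0$, it has probability at least $1-\delta$ for $C$ large. To check the loss bound, note that (5) bounds the initial outputs above. For log-norm losses they must also be bounded below. Conditionally on $h^{l-1}\ne0$, the law of $\mathcal N_l(\theta_0^l,h^{l-1})/\|h^{l-1}\|$ does not depend on $h^{l-1}$ and converges to a nondegenerate Gaussian. Induction and a union bound give the required lower bound.

The constant $K_0$ is fixed before $S_l$ and $\zeta$ are chosen. All arguments through Appendix C.3 are deterministic on the good event.

Call a run *$(R,I)$-bounded up to $t$* if
$$\max_{s\le t}\|\theta_s-\theta_0\|\le R,\qquad\eta\sum_{s<t}\max_i\|\nabla\ell_i(f_i(s))\|\le I.$$

**Lemma 4.** *There is $H=H(K_0,R)$, and there are $S_1,\dots,S_L,K$ depending on $K_0,R,I$, with the following property. On the good event for these $S_l$, a run that is $(R,I)$-bounded up to $t$ has mass at most $S_l$ in block $l$ before time $t$. For $s\le t$,*
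$$\|h_i^l(s)\|\le H,\qquad\|g_i^l(s)\|\le K\|\nabla\ell_i(f_i(s))\|,\qquad\|\nabla\mathcal L(\theta_s)\|\le K\max_i\|\nabla\ell_i(f_i(s))\|.$$

*Proof.* Put $H=\prod_l(1+\|P_l\|+K_0+AR)$. For $l=L,L-1,\dots,1$, define
$$S_l=HI\prod_{l'>l}\big(\|P_{l'}\|+K_0+A(1+S_{l'})\big).$$
Suppose $\theta_u^l\in\mathcal D(S_l)$ for all $l$ and all $u<s$. Then (5) bounds the forward signals at these times by $H$. By (4), $\|g_i^l(u)\|$ is at most $\|\nabla\ell_i(f_i(u))\|/n$ times the product in the definition of $S_l$.

The mass before time $s$ is therefore at most $S_l$, and (3) gives $\theta_s^l\in\mathcal D(S_l)$. This closes the induction. Lemma 3(b) then bounds the gradient. □

### B.2 Descent over windows

For a window $w=[s,s']$, write $\Delta\theta=\theta_{s'}-\theta_s$ and $\tau_w=\eta(s'-s)$.

**Lemma 5.** *There is $c_0=c_0(K_0)>0$ with the following property. Fix $R,I,T,M,\xi>0$. For sufficiently small $\zeta$ and $\eta_0$, and $C$ large, suppose that the good event holds, $\eta\le\eta_0$, and:*

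1. *The run is $(R,I)$-bounded up to $t_1$, and $0<\eta(t_1-t_0)\le T$.*
2. *For $t\in[t_0,t_1]$, we have $\|\nabla\ell_i(f_i(t))\|\le\sigma$, where $0<\sigma\le M$, and $\|\nabla^2\ell_i\|\le M$ within distance $1/M$ of $f_i(t)$.*
3. *Either $t_1\le C^{1/5}$, or both $\sigma\le1/C$ and $\min_i\|f_i(t_0)\|\ge1/M$.*

*Then $[t_0,t_1]$ has a partition into windows such that*
$$\mathcal L(\theta_{t_1})+\sum_w\frac{\|\Delta\theta\|^2}{\tau_w}\le\mathcal L(\theta_{t_0})+\xi\sigma^2,\tag{6}$$
*and every window $[s,s']$ satisfies*
$$\frac{\|\Delta\theta\|}{\tau_w}\ge\frac{c_0\max_i|r_i(s)|}{1+\|\theta_s-\theta_0\|}-\xi\sigma.\tag{7}$$

*Proof.* Here $K$ may depend on $K_0,R,I,T,M$, but not on $\zeta,\sigma,\eta,C$ or the parameter $\chi$ introduced below. By Lemma 4, (4) and (F1), each step moves $\theta$ and every $h_i^l$ by at most $K\eta\sigma$. It has mass at most $K\eta\sigma$.

**Step 1: the Jacobian.** Fix $i$ and $l\ge2$, and write $h(t)=h_i^{l-1}(t)$. We claim that, for $t\in[t_0,t_1]$ and $z$ in the convex hull of these vectors,
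$$\Big\|J(\theta_t,z)-J_*(z)-\int_{\text{born by }t}D_z\mathcal B(\vartheta(t),z)\,d\pi\Big\|\le\zeta.\tag{8}$$
Here $J_*$ has the continuity property of Lemma 3(a), and $\pi$ is a signed measure on *particles*. Each particle has a birth time and a subsequent trajectory $\vartheta(t)$. With $\omega$ evaluated at birth:

- $\int\omega^3d|\pi|\le K$;
- the particles born in one step of $[t_0,t_1]$ have $\int\omega^3d|\pi|\le K\eta\sigma$;
- each particle moves by at most $K\alpha\omega\eta\sigma$ in such a step.

If $t_1\le C^{1/5}$, take $J_*=J(\theta_0,\cdot)$ and let $\pi$ be the disjoint union of the $\pi_u$. A point of $\pi_u$ is born at $u+1$ and follows $\Phi_{u+1:t}$. The claims follow from (3) and Lemmas 2 and 3(d).

In the other case, homogeneity and (4) give $\|h(t_0)\|\ge1/K$, while $h$ moves by at most $K/C$. Let $\pi$ give mass $\alpha$ to each actual branch with
$$\vartheta_k(0)\in U\big(h(t_0),(A_1S_l+1)\alpha\big),$$
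all born at time zero. Lemma 3(c) bounds their weighted mass. By (F3), every other branch has the same gates for all relevant $t,z$. The total contribution of these other branches varies by at most $K\alpha^2\sigma\sum_k\omega_k^2\le K/C$. Take $J_*$ to be its value at $t_0$.

**Step 2: the windows.** Choose $\chi\le\zeta$ small compared with $\nu/K$, where $\nu$ comes from Lemma 3. Take $C$ so large that $\alpha\le\chi$. For $1\le j\le\lceil1/\chi\rceil$, the intervals
$$Y_j=(\chi^{2j+1}\sigma,\ \chi^{2j-1}\sigma]$$
are disjoint. Define
$$\beta_j(t)=\sum_{i,\ l\ge2}\Big(\mathbf 1\{\|h(t)\|\in Y_j\}+\int_{\text{born by }t}\omega^3\,\#\{y:|y(t)|/\omega^2\in Y_j\}\,d|\pi|\Big).$$
Here $y(t)$ ranges over the hidden preactivations of the particle at $(\vartheta(t),h(t))$.

Disjointness gives $\sum_j\beta_j(t)\le K$. Hence some $j$ satisfies $\eta\sum_{t=t_0}^{t_1}\beta_j(t)\le K\chi$. Fix this $j$ and put
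$$\beta=\beta_j,\qquad\tau=\chi^{2j},\qquad\rho=\tau\sigma.$$
Take $\eta_0\le\chi^{2\lceil1/\chi\rceil}$, so that $\lfloor\tau/\eta\rfloor\ge\tau/(2\eta)$. Some residue class modulo $\lfloor\tau/\eta\rfloor$ then has $\tau\sum\beta(t)\le K\chi$. Cut $[t_0,t_1]$ at the times in this class.

For $w=[s,s']$, set $e_w=\min\{1,\zeta+\beta(s)+\beta(s')\}$. Bounding $e_w$ by one on the first and last windows gives
$$\tau\sum_we_w\le K\zeta.\tag{9}$$

**Step 3: the chain rule across a window.** We show that, for every $t\in[s,s')$,
$$\big\|\Delta h_i^l-G(\theta_t^l,h(t))\Delta\theta^l-\big(P_l+J(\theta_t^l,h(t))\big)\Delta h\big\|\le K\rho e_w.\tag{10}$$
The left side is always at most $K\rho$, so we may assume $\beta(s)+\beta(s')<1$. Split the change in the block as
$$\big[\mathcal N(\theta_{s'},h(s'))-\mathcal N(\theta_s,h(s'))\big]+\big[\mathcal N(\theta_s,h(s'))-\mathcal N(\theta_s,h(s))\big].\tag{11}$$
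For $l=1$, the input is fixed and Lemma 3(b) proves (10). Let $l\ge2$. Neither endpoint norm of $h$ lies in $(\chi\rho,\rho/\chi]$, and $h$ moves by at most $K\rho$. There are therefore two cases.

In the first case, both endpoint norms are at most $\chi\rho$. The terms involving $\Delta h$ are then at most $K\chi\rho$. Throughout the window $\|h\|\le K\rho$, so the terms involving $\Delta\theta$ are at most $K\rho^2$. This proves (10).

In the second case, both endpoint norms exceed $\rho/\chi$. Every relevant input then lies within relative distance $\nu$ of $h(s)$. By Lemma 3(b), the first bracket in (11) is $G(\theta_t,h(t))\Delta\theta^l$ up to an error $K\zeta\rho$. By (F1), the remaining error is
$$\int_0^1\big[J(\theta_s,h(s)+v\Delta h)-J(\theta_t,h(t))\big]\Delta h\,dv.$$
Insert (8). The term $J_*$ and the approximation error contribute at most $K\zeta\rho$. Particles born after $s$ contribute at most $K\rho^2$. Each particle born by $s$ contributes
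$$\mathcal B(\vartheta(s),h(s'))-\mathcal B(\vartheta(s),h(s))-D_z\mathcal B(\vartheta(t),h(t))\Delta h.\tag{12}$$
This is always at most $K\omega\rho$ in norm. Particles counted in $\beta(s)$ or $\beta(s')$ therefore contribute at most $K\rho(\beta(s)+\beta(s'))$ in total.

Consider any other particle and any of its preactivations $y$. The quantity $y/\omega^2$ varies by at most $K\rho$ in the window. If its absolute value exceeds $\rho/\chi$ at an endpoint, its sign is constant. Otherwise its absolute value is at most $\chi\rho$ at both endpoints. In either case,
$$|\Delta\phi(y)-\phi'(y(t))\Delta y|\le4\chi\omega^2\rho.$$
The particle's weights move by at most $K\alpha\omega\rho$. Apply the last display layer by layer, replacing each weight matrix by its value at time $t$. Products of these matrices have norm at most $K\omega$, so (12) is at most $K\omega^3(\chi+\alpha)\rho$. Integration against $|\pi|$ proves (10).

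**Step 4: energy.** Take the inner product of (10) with $g_i^l(t)$ and sum over $i,l$. Since $g_i^{l-1}=(P_l+J)^\top g_i^l$, the sum over $l$ telescopes. Taylor's theorem for the losses costs at most $K\rho^2$. Consequently,
$$\big|\mathcal L(\theta_{s'})-\mathcal L(\theta_s)-\langle\nabla\mathcal L(\theta_t),\Delta\theta\rangle\big|\le K\sigma^2\tau e_w$$
for every $t\in[s,s')$. The average of these gradients is exactly $-\Delta\theta/\tau_w$. Average over $t$, sum over windows, and use (9). This gives (6) when $K\zeta\le\xi$.

**Step 5: speed.** Let $\bar g_i$ be the window average of $g_i^1(t)$, and let $\bar g$ stack these vectors. By Lemma 3(b),
$$\|\Delta\theta\|/\tau_w\ge\|G_0^\top\bar g\|-K\zeta\sigma\ge\sqrt\kappa\,\|\bar g\|-K\zeta\sigma.$$
Both $h_i^1$ and $r_i$ vary by at most $K\rho$ in the window. Thus (2) gives
$$|\langle\bar g_i,h_i^1(s)\rangle-r_i(s)/n|\le K\rho.$$
By (5), $\|h_i^1(s)\|\le(\|P_1\|+K_0+A)(1+\|\theta_s-\theta_0\|)$. These inequalities prove (7), with $c_0=\sqrt\kappa/\big(n(\|P_1\|+K_0+A)\big)$. □

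## C Proofs in Sections 3 and 4

### C.1 Proof of Theorem 1

Put $R=1+\sqrt{T(K_0+1)}$ and take $H$ from Lemma 4. Let $M\ge1$ bound the first two derivatives of the losses on the ball of radius $H+1$. Put $I=MT$. Use Lemma 5 with $\sigma=M$ and $\xi M^2\le\min\{1,\varepsilon\}$. Its third hypothesis holds because $T/\eta\le TC^{1/6}\le C^{1/5}$ for $C$ large.

Suppose $\|\theta_s-\theta_0\|\le R-1$ for all $s<t\le T/\eta$, and the run is $(R,I)$-bounded up to $t-1$. By Lemma 4, all earlier loss derivatives are at most $M$. The next step has length at most one if $\eta_0$ is small. Hence the run is $(R,I)$-bounded up to $t$.

Cauchy–Schwarz in (6) gives (1) on every subinterval, with error at most $\min\{1,\varepsilon\}$. Taking $s=0$ gives $\|\theta_t-\theta_0\|\le R-1$ and closes the induction. Lemma 4 supplies the bounds on the signals, with constants independent of $\varepsilon$. □

### C.2 Proof of Theorem 2

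Put $c=c_0\varepsilon/2$ and $\Lambda=(K_0+1)/c$. Choose
$$T>1+(K_0+1)e^{2\Lambda}/c^2,$$
and take $R,I,M$ as in Appendix C.1. Apply Lemma 5 on $[0,\lfloor T/\eta\rfloor]$, with $\xi M^2\le1$ and $\xi M\le c/(1+R)$.

Suppose $\max_i|r_i(t)|>\varepsilon$ throughout. Let $a_w$ be one plus the sum of $\|\Delta\theta\|$ over windows preceding $w$. Then (6) and (7) give
$$\sum_w\frac{\|\Delta\theta\|^2}{\tau_w}\le K_0+1,\qquad\frac{\|\Delta\theta\|}{\tau_w}\ge\frac c{a_w}.$$
Thus $\sum_w\|\Delta\theta\|/a_w\le\Lambda$. Passing to the next window multiplies $a_w$ by $1+\|\Delta\theta\|/a_w$, so every $a_w$ is at most $e^\Lambda$.

It follows that $K_0+1\ge c^2e^{-2\Lambda}(T-1)$, contradicting the choice of $T$. □

### C.3 Proof of Theorem 3

On $\{\mathcal L\le2K_0\}$, every $\log\|f_i\|$ lies in a fixed compact interval. There $\psi_i'^2$ is comparable to $\psi_i$, and $r_i=\psi_i'(\log\|f_i\|)$. Hence
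$$\max_i|r_i|\ge c_1\sqrt{\mathcal L},\qquad\max_i\|\nabla\ell_i(f_i)\|\le K_1\sqrt{\mathcal L},\tag{13}$$
where $c_1,K_1>0$ depend on $K_0$. Choose $M\ge K_1\sqrt{2K_0}$ so that the Hessian bound and the output lower bound in Lemma 5 hold on this set. Define
$$c=\frac{c_0c_1}4,\qquad R=e^{4\sqrt{K_0}/c},\qquad\lambda=\frac{c^2}{2R^2},\qquad I=K_1\sqrt{2K_0}\,(1+2/\lambda).$$
These constants are fixed before Lemma 4 is applied.

Divide time into epochs of $\lfloor T/\eta\rfloor$ steps, where $T\le\min\{1,(\log2)/\lambda\}$ is chosen below. For small $\eta_0$, their common duration $T'$ lies in $[T/2,T]$. We prove by induction that, at the beginning $t_0$ of each epoch, the run is $(R,I)$-bounded and
$$E:=\mathcal L(\theta_{t_0})\le e^{-\lambda\eta t_0}\mathcal L(\theta_0),\qquad \log a\le\frac4c\big(\sqrt{\mathcal L(\theta_0)}-\sqrt E\big),\tag{14}$$
where $a=1+\|\theta_{t_0}-\theta_0\|$. In particular, $a\le R$. We also prove that the loss at most doubles within each epoch. If $E=0$, the iterates remain fixed, so assume $E>0$.

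*Bounds within the epoch.* Put $\sigma=K_1\sqrt{2E}$. As long as the loss is at most $2E$, equations (13) and (14) bound the accumulated loss derivatives by
$$K_1\sqrt{2K_0}\sum_{j\ge0}T'e^{-\lambda jT'/2}\le I.$$
While the run is bounded, Lemma 4 shows that a step moves $\theta$ and the outputs by at most $K\eta\sigma$. It therefore changes the loss by at most $K\eta\sigma^2$. Here $K$ does not depend on $T$.

Choose $T$ small. Induction over the steps then shows that $\theta$ moves by at most one during the epoch and that the loss stays in $[E/2,2E]$. The run remains $(R,I)$-bounded up to the end $t_1$ of the epoch.

*Applying Lemma 5.* If $t_1>C^{1/5}$, then $\eta t_0\ge C^{1/30}-1$. In that case (14) gives $\sigma\le1/C$ for $C$ large. Thus Lemma 5 applies to every epoch, with the same constants.

Put $v=c\sqrt E/a$. Since $\sigma/v\le\sqrt2K_1R/c$, one choice of $\xi$ ensures, in all epochs,
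$$\xi\sigma\le(\sqrt2-1)v,\qquad\xi\sigma^2\le v^2T/4.$$
By (7) and (13), every window has speed at least
$$\frac{c_0c_1\sqrt{E/2}}{2a}-\xi\sigma\ge v.$$
Consequently $D=\sum_w\|\Delta\theta\|^2/\tau_w$ satisfies
$$D\ge v^2T',\qquad D\ge v\|\theta_{t_1}-\theta_{t_0}\|.$$

*Closing the induction.* Write $E'=\mathcal L(\theta_{t_1})$ and $a'=1+\|\theta_{t_1}-\theta_0\|$. By (6), $E-E'\ge D/2$. The first lower bound on $D$ gives $E'\le e^{-\lambda T'}E$. The second gives
$$\log\frac{a'}a\le\frac{\|\theta_{t_1}-\theta_{t_0}\|}a\le\frac{2(E-E')}{c\sqrt E}\le\frac4c(\sqrt E-\sqrt{E'}).$$
This proves (14) at $t_1$.

For every $t$, we obtain
$$\mathcal L(\theta_t)\le2e^{\lambda T}e^{-\lambda\eta t}\mathcal L(\theta_0)\le4e^{-\lambda\eta t}\mathcal L(\theta_0).$$
Finally, $\|\theta_{t+1}-\theta_t\|\le K\eta\sqrt{\mathcal L(\theta_t)}$ is summable. The parameters converge, and their limit has zero loss. □

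### C.4 Proof of Proposition 1

*Initialization.* By (T3), each initial block converges in law, uniformly on the unit sphere, to a continuous centered Gaussian field. Its coordinates are independent. Their covariance is rotation invariant, nonnegative, and positive on the diagonal, because it is a multiple of an expected inner product of ReLU vectors.

The spherical mean of this field is therefore a nondegenerate Gaussian vector. By rotation invariance, it is independent of the field minus its mean. Taking this mean large in a prescribed direction shows that the following event has probability at least some $p>0$ for $C$ large: for all $z\ne0$,
$$\|P_lz+\mathcal N_l(\theta_0^l,z)\|>2\|z\|\quad(1<l<L),\qquad P_Lz+\mathcal N_L(\theta_0^L,z)<-2\|z\|.\tag{15}$$
Intersect this event with Lemma 3 for blocks $2,\dots,L$, using $S=1$. The intersection has probability at least $p/2$. This fixes $K_0$.

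Let $h$ and $g$ stack the vectors $h_i^1$ and $g_i^1$, and put $Q=h^\top\Theta^{-1}h$. The linear independence proved in Appendix B.1 shows that $h(0)$ has a nondegenerate Gaussian limit. Thus, for every $q>0$, the event $Q(0)<q$ has positive limiting probability. It is independent of the other blocks.

*Dynamics.* Choose $s_0\le1$ so small that, by Lemma 3(b), a history of mass $s_0$ changes a block at $z$ by at most $\|z\|$. Suppose that blocks $2,\dots,L$ have accumulated mass at most $s_0$, and that $\|h\|\le1$. Then (15) and (4) imply
$$f_i\le-\|h_i^1\|,\qquad\|h_i^l\|\le K\|h\|,\qquad\|g_i^l\|\le K\qquad(l\ge1).$$
Equation (2) gives
$$\langle g,h\rangle=\frac1n\sum_i(f_i-y_i)f_i\ge c_2\|h\|,\qquad c_2=\min_iy_i/n.$$

During the first $1/\eta^2$ steps, and while these bounds hold, the first block has mass at most $K/\eta$. Apply Lemma 3(b) to that block with this fixed mass bound. With probability tending to one,
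$$\|h(t+1)-h(t)+\eta\Theta g(t)\|\le K\zeta\eta.$$
For sufficiently small $\zeta$, it follows that
$$Q(t+1)\le Q(t)-c_2\eta\|h(t)\|+K\eta^2.$$
Summation gives
$$Q(t)+c_2\eta\sum_{s<t}\|h(s)\|\le q+K\eta^2t.$$
The mass in each later block is at most $K\eta\sum_{s<t}\|h(s)\|$. Choose $q$ and $c$ small, independently of $\eta$. The last display then preserves both induction hypotheses for all $t\le c/\eta^2$, so every $f_i(t)$ is nonpositive.

The event used has limiting lower probability bounded below independently of $\eta$. Decreasing $c$ if necessary completes the proof. □
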